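# A Short Proof of the Performance Bound for Robust Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel averager turns a large Markov decision process (MDP) into a small robust one, whose solution yields a greedy policy for the original problem. Lim and Autef showed that this policy loses at most $(2\epsilon+L_0)/(1-\gamma)$, where $\epsilon$ is the error of the best approximator and $L_0$ measures its smoothness. Their proof constructs a feasible point of a linear program for an auxiliary robust policy. We show that one inequality, taken at a single abstract state and one of its members, replaces this construction. The resulting proof is a few lines long. It also improves the bound by a factor of $\gamma$, after which the bound is tight.

## 1. Introduction

This paper concerns the loss incurred by planning in a discounted MDP with an approximate value function. The approximators are kernel averagers (Gordon, 1995), which represent the value of each state as a convex combination of a few weights.

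The classical guarantees for greedy policies in this setting scale with $1/(1-\gamma)^2$, where $\gamma$ is the discount factor (Gordon, 1995; Tsitsiklis & Van Roy, 1996). Petrik & Subramanian (2014) reduced this to $1/(1-\gamma)$ for state aggregation by computing the weights from a robust MDP. Lim & Autef (2019, Theorem 1) extended the result to all kernel averagers.

Our contribution is a simpler proof of the theorem of Lim and Autef, under the same hypotheses. We take the abstract state where the robust value lies furthest below the best approximator, and the member state that the adversary selects there. At this pair, the Bellman equation bounds the gap by a constant plus $\gamma$ times the gap itself. Section 3 contains the whole proof. The examples in Section 4 are not needed for it.

### 1.1. Related works

The only earlier proof of the theorem that we know is that of Lim & Autef (2019), who follow Petrik & Subramanian (2014). It shifts the best approximator by a constant to make it feasible for a linear program, a device also used by de Farias & Van Roy (2003). We keep two observations of Lim and Autef: the robust value underestimates the value of its greedy policy, and the estimate (4) below holds.

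The closest later work is by Li & Bertsekas (2025), who bound the value error of soft aggregation by constructing sub- and supersolutions of the aggregate Bellman equation. Their result applies to the robust value, but its constant can exceed $2\epsilon+L_0$ (Section 4.2). Partition-based lower bounds on the optimal value appear in Park et al. (2011).

The techniques we use are classical. Bounding an error by a constant plus $\gamma$ times itself underlies the contraction arguments of Gordon (1995) and Tsitsiklis & Van Roy (1996), and that of Bach (2019) for one-sided projections. Singh & Yee (1994) bound the loss of a greedy policy by looking at a worst state. The series in Lemma 1 is the usual expansion of a policy's value in Bellman residuals.

## 2. Problem setup

Consider an MDP with finite state set $S$, finite action set $A$ and discount factor $\gamma\in(0,1)$. A policy $\pi:S\to A$ has a reward vector $r_\pi$, a stochastic transition matrix $P_\pi$ and a value

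$$v^\pi=\sum_{t\ge0}(\gamma P_\pi)^t r_\pi. \tag{1}$$

An optimal policy $\pi^*$ has value $v^*=r_{\pi^*}+\gamma P_{\pi^*}v^*$, and $v^\pi\le v^*$ for every $\pi$. Inequalities and maxima of vectors are entrywise, and a scalar added to a vector is added to each entry.

### 2.1. Kernel Averager

A kernel averager is an $|S|\times m$ matrix $\Phi$ with nonnegative entries and unit row sums. Its columns $j=1,\dots,m$ are called abstract states, and the members of $j$ form the set

$$M(j)=\{i\in S:\Phi_{i,j}>0\}.$$

Zero columns play no role and are deleted, so each $M(j)$ is nonempty. Like $P_\pi$, the matrix $\Phi$ preserves inequalities and constants.

For $w\in\mathbb R^m$, a greedy policy $\pi_w$ is one that maximizes every entry of $r_\pi+\gamma P_\pi\Phi w$. It exists because entry $i$ depends on $\pi$ only through $\pi(i)$. Ties may be broken arbitrarily.

## 3. Robust Solution

The robust MDP of Lim and Autef is played on the abstract states. At $j$, the agent announces a policy $\pi:S\to A$, and an adversary selects a member $i\in M(j)$. The agent receives $r_\pi(i)$, and the next abstract state is drawn from row $i$ of $P_\pi\Phi$. As usual for robust MDPs (Iyengar, 2005; Nilim & El Ghaoui, 2005), the optimal robust value $w^*$ is the unique solution of the robust Bellman equation

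$$w^*(j)=\max_\pi\ \min_{i\in M(j)}\ (r_\pi+\gamma P_\pi\Phi w^*)(i),\qquad j=1,\dots,m. \tag{2}$$

This equation is all that we use about $w^*$. We work with the one-step lookahead value

$$q=\max_\pi\,(r_\pi+\gamma P_\pi\Phi w^*).$$

**Lemma 1.** *We have $w^*(j)=\min_{i\in M(j)}q(i)$ for every $j$, and $q\le v^{\pi_{w^*}}$.*

*Proof.* The policy $\pi=\pi_{w^*}$ maximizes all entries in (2) at once, which gives the first claim. Thus $w^*(j)\le q(i)$ whenever $\Phi_{i,j}>0$, and averaging over $j$ gives $\Phi w^*\le q$. Substituting $r_\pi=q-\gamma P_\pi\Phi w^*$ into (1),

$$v^\pi=q+\sum_{t\ge1}(\gamma P_\pi)^t(q-\Phi w^*)\ \ge\ q. \qquad\square$$

It remains to show that $q$ is not far below $v^*$.

**Theorem 1.** *Let $w_0\in\mathbb R^m$, and put*

$$\epsilon=\|v^*-\Phi w_0\|_\infty,\qquad L_0=\max_{j,j':\,M(j)\cap M(j')\ne\emptyset}|w_0(j)-w_0(j')|.$$

*Then*

$$\|v^{\pi_{w^*}}-v^*\|_\infty\le\gamma\,\frac{2\epsilon+L_0}{1-\gamma}.$$

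*Proof.* Choose $j$ to maximize $w_0(j)-w^*(j)$, and call the maximum $d$. Then $\Phi w^*\ge\Phi w_0-d\ge v^*-(\epsilon+d)$, so

$$q\ \ge\ r_{\pi^*}+\gamma P_{\pi^*}\Phi w^*\ \ge\ v^*-\gamma(\epsilon+d). \tag{3}$$

By Lemma 1, $w^*(j)=q(i)$ for some $i\in M(j)$. Every $j'$ with $\Phi_{i,j'}>0$ shares the member $i$ with $j$, so

$$w_0(j)\ \le\ (\Phi w_0)(i)+L_0\ \le\ v^*(i)+\epsilon+L_0. \tag{4}$$

Subtracting entry $i$ of (3) from (4) gives

$$d=w_0(j)-q(i)\ \le\ \epsilon+L_0+\gamma(\epsilon+d),$$

that is, $\epsilon+d\le(2\epsilon+L_0)/(1-\gamma)$. Since $q\le v^{\pi_{w^*}}\le v^*$, the theorem follows from (3). $\square$

Taking $w_0$ to be any minimizer of $\|v^*-\Phi w\|_\infty$ and dropping the factor $\gamma<1$ gives exactly Theorem 1 of Lim & Autef (2019).

The proof does without the following parts of the original argument:

- the auxiliary robust policy that plays $\pi^*$ everywhere, its robust value, and the comparison of that value with $w^*$;
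- the cited linear programming characterization of a robust value;
- the two matrices, indexed by pairs of an abstract state and a member, that express the constraints;
- the shifted candidate solution and the verification of its feasibility;
- the cited comparison theorem for Bellman subsolutions.

No general theorem takes their place. In particular, unlike the subsolution and contraction arguments of Section 1.1, the proof never applies an aggregate Bellman operator to a second vector. Starting from (2), it therefore needs neither monotonicity nor contraction of such an operator.

## 4. Examples

We write $e_1,e_2,\dots$ for the unit row vectors.

### 4.1. Tightness

The short proof loses nothing in the worst case, for any values of $\gamma$, $\epsilon$ and $L_0$.

**Proposition 1.** *Let $\gamma\in(0,1)$, $\eta,\lambda\ge0$ and $0\le\ell<\gamma(2\eta+\lambda)/(1-\gamma)$. There are an MDP and a kernel averager for which every best approximator $w_0$ has $\epsilon=\eta$ and $L_0=\lambda$, while $\|v^{\pi_{w^*}}-v^*\|_\infty\ge\ell$.*

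*Proof.* Choose $\theta\in(0,1)$ so that $b=2\eta+\theta\lambda$ satisfies $\ell<\gamma b/(1-\gamma)$. Consider the following deterministic MDP, whose two actions differ only at $s$.

| State | Row of $\Phi$ | Reward | Next state |
|---|---|---|---|
| $x$ | $e_1$ | $0$ | $x$ |
| $x'$ | $e_1$ | $-2\eta$ | $x$ |
| $y$ | $e_2$ | $-\lambda$ | $x$ |
| $y'$ | $e_2$ | $-\lambda-2\eta$ | $x$ |
| $h$ | $(1-\theta)e_1+\theta e_2$ | $-b$ | $x$ |
| $z$ | $e_3$ | $0$ | $z$ |
| $s$, action 1 | $e_4$ | $0$ | $x$ |
| $s$, action 2 | $e_4$ | $-\ell$ | $z$ |

Here $v^*(s)=0$, and elsewhere $v^*$ equals the reward. The pairs $x,x'$ and $y,y'$ force $\|v^*-\Phi w\|_\infty\ge\eta$, with equality only if $w(1)=-\eta$ and $w(2)=-\eta-\lambda$. The vector $(-\eta,-\eta-\lambda,0,0)$ attains equality, so $\epsilon=\eta$. The only distinct abstract states with a common member are 1 and 2, so $L_0=\lambda$.

Equation (2) gives $w^*(1)=-b+\gamma w^*(1)$ and $w^*(3)=\gamma w^*(3)$. At $s$, the greedy policy therefore compares $-\gamma b/(1-\gamma)$ for action 1 with $-\ell$ for action 2. It takes action 2 and loses $\ell$. $\square$

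### 4.2. Comparison with the oscillation bound

Proposition 1 of Li & Bertsekas (2025) reads as follows in our notation. Suppose that each $w(j)$ is an average, over states in $M(j)$, of the entries of $\max_\pi(r_\pi+\gamma P_\pi\Phi w)$. Then

$$\|v^*-\Phi w\|_\infty\le\frac{\omega}{1-\gamma},\qquad \omega=\max_j\ \max_{i,i'\in M(j)}|v^*(i)-v^*(i')|.$$

By Lemma 1 this applies to $w^*$, with each average concentrated on the adversary's choice. One always has $\omega\le2\epsilon+2L_0$, but $\omega\le2\epsilon+L_0$ can fail.

To see this, take five absorbing states with feature rows

$$e_1,\qquad \tfrac34e_1+\tfrac14e_2,\qquad e_2,\qquad \tfrac14e_2+\tfrac34e_3,\qquad e_3,$$

and reward vector $(1-\gamma)\Phi w_0$, where $w_0=(-1,0,1)$. Then $v^*=\Phi w_0$, so $\epsilon=0$ and $L_0=1$. On $M(2)$, however, $v^*$ ranges from $-3/4$ to $3/4$, so $\omega=3/2$. Applying the oscillation bound thus does not recover the constant of Lim and Autef.
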